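\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cp}{C_{\mathrm{pair}}}
\newcommand{\Ca}{C_{\mathrm{all}}}

\title{\bf Backfire and least cost of cooperation subsidies\\ for an exploited environmental resource}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-population feedback-evolving games, a responsible population restores a resource that irresponsible populations exploit at strategically chosen constant rates. Earlier work asserts that subsidizing cooperation never harms the resource, and suggests that mutual cooperation is the better behavior to subsidize. In this paper, we ask whether a subsidy can backfire once the exploiters respond, and what a successful subsidy costs. We consider replicator dynamics, any number of exploiters, subsidies that preserve stability, and equilibria in which the resource survives. We find the exact parameter region in which a mutual subsidy can lower the resource level, along with the sharp worst-case loss, which comes arbitrarily close to the whole resource for suitable parameters. A unilateral subsidy never backfires. Under a sharp condition on the payoffs, it also reaches every higher resource level with less steady-state spending than any other mix of the two. We then derive the least cost over all frequency-dependent subsidies. If exploitation is initially below its maximal rate, this cost is quadratic in a small resource gain, whereas mutual and unilateral subsidies have linear cost.
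\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A community that pays its members to conserve a fishery or an aquifer is seldom its only user. Its neighbors see that the resource is being restored, and they adjust how much they take. The value of a conservation subsidy depends on that adjustment.

\emph{Feedback-evolving games} describe how behavior and a resource change together \cite{weitz,tilman}, and many works use them to design incentives for a single population \cite{chen,optimal,cao}. Paarporn and Nelson \cite{PN} added an ``irresponsible'' population, whose authority selects the consumption rate that best exploits a ``responsible'' one. They compared two subsidies for the responsible population. A \emph{mutual} subsidy rewards a low consumer who meets another low consumer, and a \emph{unilateral} subsidy rewards a low consumer who meets a high consumer. Their Proposition 5.1 states, without proof, that neither can lower the resource level, and their simulations favor the mutual subsidy. Vahmian and Paarporn \cite{VP} solved the game among $M$ irresponsible populations. They showed that, as $M\to\infty$, the resource survives only if mutual cooperation is sufficiently rewarded. Neither work counts how often a subsidy is actually paid.

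In this paper, we take the viewpoint of the authority that pays, and ask
\begin{center}
\emph{Can paying for cooperation harm an exploited resource, and what is the cheapest way to improve it?}
\end{center}
The answers involve the responsible population's degradation and restoration rates, $\alpha$ and $\theta$. They also involve $T$ and $P$, the gains from high consumption against a low and a high consumer when the resource is abundant. Our results hold for every $M\geq1$. They concern constant consumption rates, subsidies that preserve stability, equilibria with a positive resource level, and steady-state spending. We obtain:
\begin{itemize}
\item An exact condition for backfire. A mutual subsidy lowers the resource from some initial policy if and only if $\alpha/\theta+P/T<1$. In that region, \cite[Prop.~5.1]{PN} is false. A unilateral subsidy never lowers the resource.
\item The sharp worst-case loss from these two subsidies and, when $T\geq P$, a characterization of all smooth subsidy shapes that never backfire.
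\item The cheapest mix of the two subsidies for any target resource level. It is purely unilateral for every target if and only if $P\leq 2T$.
\item A closed form for the least cost over all frequency-dependent subsidies. If exploitation is initially below its maximal rate, a small gain $\delta$ costs $\Theta(\delta^2)$, against $\Theta(\delta)$ for the best mix of the two subsidies.
\end{itemize}

These effects have relatives in economics. The game among the exploiters is a Cournot game in which the resource level acts as the price. It is classical that higher demand can lower a monopoly price \cite{robinson}, and Hoel \cite{hoel} showed that one country's abatement can raise total emissions. The idea that a fiscal instrument works through the slope of demand as well as its level underlies the comparison of ad valorem and specific taxes \cite{suits,delipalla}, and Kiso's price-dependent subsidy \cite{kiso}. We also use the ordinal potential for Cournot games of Monderer and Shapley \cite{MS}. To our knowledge, the thresholds, the worst-case loss, and the least costs derived here are new.

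Section \ref{sec:model} presents the model, and Section \ref{sec:eq} describes its equilibria. Section \ref{sec:backfire} treats backfire, and Section \ref{sec:cost} treats cost. Examples are given in Section \ref{sec:examples}. All proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}\label{sec:model}

We first recall the setting of \cite{weitz,PN,VP}, and then introduce subsidies and their cost.

\subsection{Preliminary on the responsible population}

Let $n\in[0,1]$ be the resource level and $x\in[0,1]$ the fraction of low consumers in the responsible population. Its members meet in pairs and play the game
\[
n\begin{bmatrix}R_1&S_1\\T_1&P_1\end{bmatrix}+(1-n)\begin{bmatrix}R_0&S_0\\T_0&P_0\end{bmatrix},
\]
whose first strategy is low consumption. Only four payoff differences matter:
\[
s:=S_0-P_0,\qquad r:=R_0-T_0,\qquad P:=P_1-S_1,\qquad T:=T_1-R_1 .
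\]
They are called $\delta_{SP0}$, $\delta_{RT0}$, $\delta_{PS1}$ and $\delta_{TR1}$ in \cite{PN}. The payoff advantage of low consumption is $(1-n)G(x)-nH(x)$, where
\[
G(x):=s(1-x)+rx,\qquad H(x):=P(1-x)+Tx .
\]
Low consumers restore the resource at rate $\theta>0$, and high consumers degrade it at rate $\alpha>0$. The pair $(s,r)$ is the population's \emph{policy}. We keep the assumptions of \cite{PN} throughout.

\begin{assumption}\label{assume}
It holds that $T,P>0$, and the policy lies in the feasible set
\[
\F:=\Big\{(s,r): s>0,\ \max\{-\tfrac{\theta}{\alpha}s,\,-T\}<r<\tfrac{T}{P}s\Big\}.
\]
\end{assumption}

A feasible policy sustains the resource when nobody else uses it. We will use the constants
\begin{equation}\label{eq:constants}
p:=\frac{\alpha}{\alpha+\theta},\qquad \Delta:=T-P,\qquad \Lambda:=\frac{\alpha}{\theta}+\frac{P}{T},\qquad H_0:=H(p)=(1-p)T\Lambda .
\end{equation}

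\subsection{Model: subsidies under strategic exploitation}

A \emph{subsidy} is a continuous, piecewise $C^1$ function $\sigma:[0,1]\to[0,\infty)$. It adds $(1-n)\sigma(x)$ to the payoff of each low consumer. Adding $u_s\geq0$ to $S_0$ and $u_r\geq0$ to $R_0$, as in \cite{PN}, gives the \emph{pairwise} subsidy
\[
\sigma(x)=u_s(1-x)+u_rx .
\]
This moves the policy to $(s+u_s,r+u_r)$. It is \emph{unilateral} if $u_r=0$ and \emph{mutual} if $u_s=0$.

There are also $M\geq1$ irresponsible populations, with consumption rates $\alpha_i\geq0$ and total rate $a:=\sum_i\alpha_i$. Low consumption dies out in such populations \cite{PN,VP}, so we take all of their members to be high consumers. With time-scale constant $\epsilon>0$, the dynamics are
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot x&=x(1-x)\big[(1-n)(G(x)+\sigma(x))-nH(x)\big],\\
\dot n&=\epsilon n(1-n)\big[\theta x-\alpha(1-x)-a\big].
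\end{aligned}
\end{equation}
The two strategies earn equal payoffs on the curve $n=N_\sigma(x)$, where
\[
N_\sigma:=\frac{G+\sigma}{G+\sigma+H}.
\]
The denominator is positive by Assumption \ref{assume}. We call $\sigma$ \emph{admissible} if $N_\sigma$ is strictly decreasing. This is what we mean by preserving stability (see Proposition \ref{prop:dyn}). A pairwise subsidy is admissible exactly when the updated policy is in $\F$. The long-run resource level is
\begin{equation}\label{eq:R}
R_\sigma(a):=\begin{cases}\max\{N_\sigma(x_a),0\},&a\leq\theta\\ 0,&a>\theta\end{cases}
\qquad\text{where } x_a:=\frac{\alpha+a}{\alpha+\theta}.
\end{equation}
The value at $a=\theta$ follows the left-continuous convention of \cite{PN,VP}.

After seeing $\sigma$, the irresponsible populations simultaneously choose their rates, and population $i$ receives $\alpha_iR_\sigma(a)$. As in \cite{VP}, we set aside the Nash equilibria in which the resource is destroyed. An \emph{outcome} is the pair $(x,n)=(x_a,R_\sigma(a))$ produced by a pure Nash equilibrium with $R_\sigma(a)>0$.

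The \emph{cost} of an outcome is the steady-state payout $x(1-n)\sigma(x)$. Since $n=N_\sigma(x)$, this equals
\begin{equation}\label{eq:cost}
c(x,n):=x\big[nH(x)-(1-n)G(x)\big].
\end{equation}
Thus, the cost depends on the subsidy only through the outcome it induces.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Equilibrium analysis}\label{sec:eq}

This section gives two supporting results. The first justifies \eqref{eq:R} for general subsidies.

\begin{proposition}\label{prop:dyn}
If $\sigma$ is admissible and $a\neq\theta$, then $n(t)\to R_\sigma(a)$ along every solution of \eqref{eq:dyn} that starts in $(0,1)^2$.
\end{proposition}

The equilibrium rates are given in \cite{PN,VP} as functions of the policy. We find it easier to express the policy as a function of the outcome. For $x\in(p,1]$ and $w>0$, let
\[
\Psi(x):=\frac{xH(x)}{x-p},\qquad \Omega(x):=\frac{(1-x)H(x)}{x-p},\qquad K(w):=Mw(1+w),
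\]
\begin{equation}\label{eq:hat}
\hat s(x,w):=wP+K(w)\Psi(x),\qquad \hat r(x,w):=wT-K(w)\Omega(x).
\end{equation}

\begin{proposition}\label{prop:eq}
The outcomes have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every admissible subsidy has an outcome. With no subsidy, the outcome $(x^*,R^*)$ is unique, and $x^*\in(p,1]$.
\item Let $w^*:=R^*/(1-R^*)$. Then $r=\hat r(x^*,w^*)$. Also $s\leq\hat s(x^*,w^*)$, with equality if $x^*<1$.
\item Conversely, suppose $x\in(p,1]$, $w>0$ and $\hat r(x,w)>-T$. Then the policy $(\hat s(x,w),\hat r(x,w))$ is feasible, and its outcome is $(x,\frac{w}{1+w})$.
\end{enumerate}
\end{proposition}

We write $R^*(s,r)$ when the policy varies. This is the equilibrium resource level of \cite{VP}, and of \cite{PN} when $M=1$. We call a policy \emph{interior} if $x^*<1$, which means that total exploitation is below the maximal rate $\theta$. By item (c) with small $w$, every point of $(p,1)$ equals $x^*$ for some interior policy. Both propositions are proved in Appendix \ref{app:eq}.

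%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results: when subsidies backfire}\label{sec:backfire}

A subsidy \emph{backfires} at a policy if it is admissible there and has an outcome with $n<R^*$. It is \emph{safe} if no positive multiple of it backfires at any feasible policy. An authority can use a safe subsidy without knowing the current policy exactly.

\begin{theorem}[Safe subsidies]\label{thm:safe}
Let $M\geq1$.
\begin{enumerate}[label=(\alph*)]
\item A pairwise subsidy is safe if and only if
\begin{equation}\label{eq:safe}
u_s\geq(1-\Lambda)u_r .
\end{equation}
In particular, unilateral subsidies are always safe, and a nonzero mutual subsidy is safe if and only if $\Lambda\geq1$.
\item If $T\geq P$, a $C^1$ subsidy is safe if and only if $\sigma(x)H(x)/(x-p)$ is nonincreasing on $(p,1]$.
\item If $T<P$, the condition in (b) is still necessary for a $C^1$ subsidy to be safe. It is sufficient that $\sigma(x)/(x-p)$ be nonincreasing on $(p,1]$.
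\end{enumerate}
\end{theorem}

None of these conditions involves $M$. The mechanism is as follows. Heavier exploitation forces more of the responsible population to cooperate. A mutual subsidy pays more when that happens, so it cushions the fall in the resource that would otherwise restrain the exploiters. When $\Lambda<1$, their added consumption can outweigh the direct benefit. The next result determines how large the damage can be.

\begin{theorem}[Worst-case loss]\label{thm:loss}
Let $M\geq1$ and $\Lambda<1$. Over all feasible policies and all admissible pairwise subsidies,
\begin{equation}\label{eq:gamma}
\inf\frac{R^*(s+u_s,r+u_r)}{R^*(s,r)}=\gamma:=\frac{P+M\big(\sqrt{H_0}+\sqrt{p\Delta}\big)^2}{P+MT/(1-p)} .
\end{equation}
The infimum is approached by mutual subsidies and is not attained. Moreover, $\gamma<\min\{1,5\Lambda\}$.
\end{theorem}

Hence, when $\Lambda$ is small, a mutual subsidy can remove almost all of the equilibrium resource, for any number of exploiters. We also obtain the local sensitivities in a form whose signs can be read directly.

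\begin{proposition}\label{prop:sens}
The interior policies form an open set on which $R^*$ is smooth. At each of them, there is $\kappa>0$ such that
\begin{equation}\label{eq:sens}
\frac{\partial R^*}{\partial s}=\kappa\big[(1-p)H_0+\Delta(x^*-p)^2\big]>0,\qquad
\frac{\partial R^*}{\partial r}=\kappa\big[pH_0-\Delta(x^*-p)^2\big].
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item The inequality $\partial R^*/\partial s\leq\partial R^*/\partial r$ holds at every interior policy if and only if $\alpha\geq\theta$ and $\Lambda\geq2$.
\item For all parameters, $x^*\,\partial R^*/\partial s>(1-x^*)\,\partial R^*/\partial r$ at every interior policy.
\end{enumerate}
\end{proposition}

Proposition 5.1 of \cite{PN} states that, for $M=1$, both derivatives are nonnegative at every feasible policy. By Theorem \ref{thm:safe}, this is correct if $\Lambda\geq1$, which includes all of the simulations in \cite{PN}. If $\Lambda<1$, it fails on the nonempty open set of interior policies with $\Delta(x^*-p)^2>pH_0$.

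Item (a) gives the exact condition behind the numerical observation in \cite[Fig.~4]{PN} that the mutual subsidy is uniformly stronger for large $P$. That comparison is per unit of $u_s$ and $u_r$. However, $u_s$ is paid with frequency $x(1-x)$ and $u_r$ with frequency $x^2$. Item (b) says that, per unit of money spent, the unilateral subsidy is strictly better at every interior policy.

The proofs for this section are in Appendix \ref{app:backfire}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Results: the cost of raising the resource}\label{sec:cost}

We now turn from marginal changes to subsidies of any size. Fix a feasible policy and a target $n\in(R^*,1)$, and let $w:=n/(1-n)$. A subsidy \emph{reaches} $n$ if it is admissible and has a unique outcome, whose resource level is $n$. Let $\Cp(n)$ be the infimum of the cost over pairwise subsidies that reach $n$. Let $\Ca(n)$ be the infimum over all subsidies that reach $n$.

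\begin{theorem}[Cheapest pairwise subsidy]\label{thm:pair}
Let $M\geq1$. The equation $\hat r(x,w)=r$ has a unique solution $x_s\in(p,1)$, and there is a largest $x_r\in[x_s,1]$ with $\hat s(x_r,w)\geq s$.
\begin{enumerate}[label=(\alph*)]
\item The unilateral subsidy $u_s=\hat s(x_s,w)-s$ reaches $n$ at cost $c(x_s,n)$, and
\[
\Cp(n)=\min\{c(x_s,n),\,c(x_r,n)\}.
\]
The minimum is attained, and a cheapest pairwise subsidy never pays out on both $u_s$ and $u_r$.
\item If $P\leq2T$, this unilateral subsidy is the unique cheapest pairwise subsidy.
\item If $P>2T$, it is not cheapest for any target sufficiently close to $1$.
\end{enumerate}
\end{theorem}

Item (b) applies even at policies where a small unilateral subsidy has no effect at all. It is also consistent with \cite[Prop.~5.1]{VP}, by which the limit of $R^*$ as $M\to\infty$ does not depend on $s$. Indeed, the required $u_s$ grows without bound as $M\to\infty$, but it is paid more and more rarely.

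A pairwise subsidy is affine in $x$. An authority that can condition its payments on the observed level of cooperation can do considerably better.

\begin{theorem}[Least cost over all subsidies]\label{thm:all}
Let $M\geq1$, and define
\begin{equation}\label{eq:xn}
x_n:=p+(x^*-p)\left(\frac{R^*}{n}\right)^{1/M}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If a subsidy reaches $n$, its outcome has $x\geq x_n$. Conversely, for every $\xi\in(x_n,1]$, some subsidy reaches $n$ with outcome $(\xi,n)$.
\item It holds that $\Ca(n)=\min\{c(x_n,n),\,c(1,n)\}$. If $P\leq2T$, then $\Ca(n)=c(x_n,n)$.
\item If the policy is interior, then as $\delta\downarrow0$,
\[
\Cp(R^*+\delta)=\Theta(\delta)\qquad\text{and}\qquad \Ca(R^*+\delta)=\Theta(\delta^2).
\]
\end{enumerate}
\end{theorem}

Note that $x_n<x^*$. When the minimum in item (b) is $c(x_n,n)$, nearly optimal subsidies can therefore be chosen to make the exploiters consume \emph{less}. The subsidies in item (a) put a kink in the curve $N_\sigma$ at $\xi$. The curve is nearly flat just before the kink, and after it the curve is just steep enough to deter further consumption. At an interior policy, the exploiters are indifferent to first order about their rates, so a second-order payment suffices to move them.

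The proofs for this section are in Appendix \ref{app:cost}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples: comparison of subsidies}\label{sec:examples}

We evaluate the formulas above on two instances with $M=1$.

\subsection{A subsidy that backfires}

Let $(\alpha,\theta,T,P)=(1,9,16,1)$, so that $p=1/10$ and $\Lambda=25/144$. Proposition \ref{prop:eq}(c), applied with $(x,w)=(\frac15,\frac14)$ and $(x,w)=(\frac12,\frac15)$, gives
\[
R^*(2.75,\,-6)=\tfrac15,\qquad R^*(2.75,\,0.65)=\tfrac16 .
\]
The mutual subsidy $u_r=6.65$ raises the exploiter's rate from $1$ to $4$ and lowers the resource. Both policies are interior, so the convention at $a=\theta$ plays no role. The worst case for these parameters is $\gamma\approx0.47$.

\subsection{Costs of reaching a target}

Table \ref{table} lists the costs for this instance and for the one in \cite[Fig.~3]{PN}. In the latter, the ratio of $\partial R^*/\partial s$ to $\partial R^*/\partial r$ is about $0.78$, which appears to favor the mutual subsidy. Nevertheless, the unilateral subsidy reaches the target at less than half the cost.

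\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$(\alpha,\theta,T,P)$ & $(s,r)$ & $R^*$ & Target & Mutual & Unilateral & $\Ca$\\
\hline
$(1,0.75,10,6)$ & $(3,-0.5)$ & $0.0536$ & $0.06$ & $0.127$ & $0.058$ & $0.0044$\\
\hline
$(1,9,16,1)$ & $(2.75,-6)$ & $0.2$ & $0.25$ & $8.5$ & $0.147$ & $0.0079$\\
\hline
\end{tabular}
\caption{Steady-state cost (rounded) of reaching the target with a mutual subsidy, with a unilateral subsidy, and in the infimum over all subsidies.}
\label{table}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}

We studied subsidies for a population whose resource is strategically exploited by others. Mutual subsidies can backfire exactly when $\alpha/\theta+P/T<1$. Unilateral subsidies never do, and they are the cheapest pairwise subsidies whenever $P\leq2T$. At interior policies, frequency-dependent subsidies lower the cost of a small gain from first to second order.

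For nonlinear subsidies with $T<P$, a gap remains between our necessary and sufficient conditions for safety. Our costs also omit payments made before the steady state is reached, and the subsidies in Theorem \ref{thm:all} require knowledge of $M$ and of the payoffs. Least-cost design under uncertainty about these quantities is a natural next problem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}
\setcounter{subsection}{0}

In all proofs we write $z:=x-p$, so that $H(x)=H_0+\Delta z$. We also set
\[
m:=G+H>0,\qquad Y:=Ts-Pr=GH'-G'H>0,\qquad W_\sigma:=\frac{G+\sigma}{H}=\frac{N_\sigma}{1-N_\sigma}.
\]
At points $x>p$ with $N_\sigma(x)>0$, we define the elasticity
\[
E_\sigma(x):=-\frac{zN_\sigma'(x)}{N_\sigma(x)}=-\frac{zW_\sigma'(x)}{W_\sigma(x)(1+W_\sigma(x))},
\]
and write $E_\sigma^-$ and $E_\sigma^+$ when left and right derivatives are used. Let $\Pi_\sigma(x):=z^MN_\sigma(x)$. The subscript is dropped when $\sigma=0$. In that case,
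\begin{equation}\label{eq:E}
W'=-\frac{Y}{H^2},\qquad E=\frac{zY}{Gm}.
\end{equation}
Since $\Psi=pH_0/z+H_0+p\Delta+\Delta z$ and $\Psi+\Omega=H/z=H_0/z+\Delta$, we have
\begin{equation}\label{eq:derivs}
z^2\Psi'=\Delta z^2-pH_0,\qquad z^2\Omega'=-\Delta z^2-(1-p)H_0=-zH-(1-x)H_0<0 .
\end{equation}
Hence $\Psi$ is strictly convex, and $\Omega$ decreases strictly from $+\infty$ to $0$ on $(p,1]$.

\subsection{Analysis of dynamics and equilibria}\label{app:eq}

\begin{proof}[Proof of Proposition \ref{prop:dyn}]
With $k:=\alpha+\theta$, system \eqref{eq:dyn} reads
\[
\dot x=x(1-x)(m+\sigma)(N_\sigma(x)-n),\qquad \dot n=\epsilon kn(1-n)(x-x_a).
\]
If $a>\theta$, then $x_a>1$ and $n\to0$. Suppose $a<\theta$. If $N_\sigma(x_a)>0$, let $\tilde x:=x_a$. Otherwise, let $\tilde x\in(p,x_a]$ be the zero of $N_\sigma$, which exists because $G(p)>0$. In both cases, $\tilde n:=N_\sigma(\tilde x)=R_\sigma(a)$. We use a Lyapunov function of the standard predator-prey type \cite{harrison},
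\[
V:=k\int_{\tilde x}^x\frac{(y-\tilde x)\,dy}{y(1-y)(m(y)+\sigma(y))}+\frac1\epsilon\int_{\tilde n}^n\frac{(\nu-\tilde n)\,d\nu}{\nu(1-\nu)} .
\]
Its sublevel sets are compact in $(0,1)^2$ if $\tilde n>0$, and in $(0,1)\times[0,1)$ if $\tilde n=0$. Along solutions,
\[
\dot V=k(x-\tilde x)(N_\sigma(x)-\tilde n)-k(n-\tilde n)(x_a-\tilde x).
\]
The first term is negative unless $x=\tilde x$. The second is nonpositive, because $x_a>\tilde x$ only if $\tilde n=0$. A solution that stays in $\{\dot V=0\}$ has $x\equiv\tilde x$, and hence $n\equiv\tilde n$. LaSalle's invariance principle completes the proof.
\end{proof}

\begin{lemma}\label{lem:foc}
Let $\sigma$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item If $x$ maximizes $\Pi_\sigma$ on $[p,1]$, then $(x,N_\sigma(x))$ is an outcome.
\item Every outcome has $x>p$ and $E_\sigma^-(x)\leq M$. If $x<1$, it also has $E_\sigma^+(x)\geq M$.
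\item For $\sigma=0$, the outcome is unique, and $x^*$ is the only maximizer of $\Pi$ on $[p,1]$. Moreover, $E<M$ on $(p,x^*)$, and $E>M$ at every $x>x^*$ with $G(x)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The maximum is positive, since $N_\sigma(p)>0$. By the AM--GM inequality, the symmetric profile with $x_a=x$ maximizes the potential $(\prod_j\alpha_j)R_\sigma(a)$ of \cite{MS} over all profiles. When the other rates are fixed and positive, this potential is a positive multiple of the utility of population $i$. So no deviation is profitable.

(ii) If $x=p$, then all rates are zero, and any population gains from a small positive rate. Let $z_i:=\alpha_i/(\alpha+\theta)$, so that $\sum_iz_i=z$. No population gains by lowering its rate, so $N_\sigma(x)+z_iN_\sigma'(x-)\geq0$. This inequality also holds if $z_i=0$. If $x<1$, no population gains by raising its rate, so $N_\sigma(x)+z_iN_\sigma'(x+)\leq0$. Summing over $i$ gives both claims.

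(iii) If $r\geq s$, then $G>0$ and $Y=Gm'-G'm\leq Gm'$. Thus $E\leq zm'/m=1-m(p)/m(x)<1$, and (ii) forces $x^*=1$. If $r<s$, then $z/m$ and $1/G$ have positive derivatives. By \eqref{eq:E}, $E'>0$ on the interval where $x>p$ and $G>0$. So at most one point satisfies the conditions in (ii), and $E-M$ has the stated signs on either side of it. In both cases, (i) shows that the outcome exists and that every maximizer of $\Pi$ equals $x^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
Item (a) is contained in Lemma \ref{lem:foc}.

(b) At $x=x^*$ we have $G=w^*H$ and $m=(1+w^*)H$. Hence $Y=E(x^*)\,w^*(1+w^*)H^2/z$ by \eqref{eq:E}. Substituting this into the identities $sH-PG=xY$ and $TG-rH=(1-x)Y$, and dividing by $H$, gives
\[
s=w^*P+E(x^*)\,w^*(1+w^*)\Psi(x^*),\qquad r=w^*T-E(x^*)\,w^*(1+w^*)\Omega(x^*).
\]
If $x^*<1$, then $E(x^*)=M$. If $x^*=1$, then $E(x^*)\leq M$ and $\Omega(x^*)=0$. The claim follows in both cases.

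(c) For the policy $(\hat s,\hat r)$, the identity $(1-x)\Psi=x\Omega$ gives $G(x)=wH(x)$. Also $Y=K(T\Psi+P\Omega)=KH(x)^2/z>0$. Thus $W$ is decreasing, and $W(0)>W(p)>w>0$. The inequalities $G(0)>0$, $G(p)>0$, $Y>0$ and $\hat r>-T$ say that the policy is feasible. Finally, \eqref{eq:E} gives $E(x)=M$, so $x^*=x$ by Lemma \ref{lem:foc}(iii).
\end{proof}

\subsection{Analysis of backfire}\label{app:backfire}

The proof of Theorem \ref{thm:safe} compares the subsidized and unsubsidized curves at the same resource level.

\begin{lemma}\label{lem:id}
Let $\sigma$ be a $C^1$ subsidy, and let $x,y\in(p,1]$ satisfy $W_\sigma(x)=W(y)=w>0$. Then
\begin{equation}\label{eq:id}
w(1+w)H(x)\big[E_\sigma(x)-E(y)\big]=\frac{H_0}{H(y)}\,\sigma(x)-(x-p)\sigma'(x).
\end{equation}
\end{lemma}

\begin{proof}
The affine function $wH-G$ has slope $D:=wH'-G'$. It vanishes at $y$ and equals $\sigma(x)$ at $x$, so $\sigma(x)=D(x-y)$. From the definition of the elasticity,
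\[
w(1+w)E_\sigma(x)=\frac{(x-p)(D-\sigma'(x))}{H(x)},\qquad w(1+w)E(y)=\frac{(y-p)D}{H(y)} .
\]
Subtract these, multiply by $H(x)$, and use $(x-p)H(y)-(y-p)H(x)=H_0(x-y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
We have $(\sigma H/z)'=(zH\sigma'-H_0\sigma)/z^2$ and $(\sigma/z)'=(z\sigma'-\sigma)/z^2$.

\smallskip\noindent\textbf{Sufficiency in (b) and (c).} In both cases, the hypothesis says that
\begin{equation}\label{eq:suff}
(x-p)\sigma'(x)\leq\frac{H_0\,\sigma(x)}{\max\{H_0,H(x)\}}\qquad\text{on }(p,1].
\end{equation}
Positive multiples of $\sigma$ also satisfy \eqref{eq:suff}, so it is enough to show that $\sigma$ does not backfire. Suppose it has an outcome $(x,n)$ with $n<R^*$, and let $w:=n/(1-n)$. Then $W(x)\leq W_\sigma(x)=w<W(x^*)$. So there is $y\in(x^*,x]$ with $W(y)=w>0$, and $E(y)>M$ by Lemma \ref{lem:foc}(iii). Since $H(y)\leq\max\{H_0,H(x)\}$, the right side of \eqref{eq:id} is nonnegative. Hence $E_\sigma(x)>M$, which contradicts Lemma \ref{lem:foc}(ii).

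\smallskip\noindent\textbf{Necessity in (b) and (c).} If $\sigma H/z$ is not nonincreasing, there is $x_0\in(p,1)$ with
\begin{equation}\label{eq:viol}
(x_0-p)\sigma'(x_0)>H_0\,\sigma(x_0)/H(x_0).
\end{equation}
By Proposition \ref{prop:eq}(c), we can choose a feasible policy with $x^*=x_0$. Since $W'$ is negative and bounded away from zero, $u\sigma$ is admissible for small $u>0$. Let $x_u$ maximize $\Pi_{u\sigma}$, so that it gives an outcome. As $u\to0$, $\Pi_{u\sigma}\to\Pi$ uniformly, and $x_0$ is the only maximizer of $\Pi$. Therefore
\[
x_u\to x_0,\qquad w_u:=W_{u\sigma}(x_u)\to w^*,\qquad y_u:=W^{-1}(w_u)\to x_0 .
\]
For small $u$ we have $x_u<1$, so $E_{u\sigma}(x_u)=M$. Apply \eqref{eq:id} to $u\sigma$ at $(x_u,y_u)$. By \eqref{eq:viol} and continuity, its right side is negative for small $u$. Thus $E(y_u)>M$, which gives $y_u>x^*$ and $w_u<w^*$. So $u\sigma$ backfires.

\smallskip\noindent\textbf{(a)} For a pairwise subsidy, $\sigma'=u_r-u_s$ and $\sigma-z\sigma'=\sigma(p)\geq0$. If $T<P$, the subsidy is therefore safe by (c), and \eqref{eq:safe} holds because $\Lambda>1$. If $T\geq P$, then by (b) it is safe if and only if
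\[
H_0\sigma-zH\sigma'=H_0\sigma(p)-\Delta(u_r-u_s)z^2
\]
is nonnegative for $z\in(0,1-p]$. This expression is monotone in $z$ and nonnegative at $z=0$. So only its value at $z=1-p$ matters, and by \eqref{eq:constants} that value is
\[
H_0u_r-(1-p)T(u_r-u_s)=(1-p)T\big[u_s-(1-\Lambda)u_r\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Since $\Lambda<1$, we have $\Delta>0$. From $\Delta(1-p)=T-H_0$ we get
\[
\Delta(1-p)^2-pH_0=(1-p)T(1-\Lambda)>0 .
\]
By \eqref{eq:derivs}, $\Psi$ is then minimized at $x^\circ:=p+\sqrt{pH_0/\Delta}<1$. Let
\[
\psi_0:=\Psi(x^\circ)=\big(\sqrt{H_0}+\sqrt{p\Delta}\big)^2,\qquad \psi_1:=\Psi(1)=\frac{T}{1-p}>\psi_0 .
\]
Then $\gamma=(P+M\psi_0)/(P+M\psi_1)<1$. Since $p\Delta<H_0<T\Lambda$ and $P<T\Lambda$, we also have $\gamma<(T\Lambda+4MT\Lambda)/(MT)\leq5\Lambda$.

For $n\in(0,1)$ and $w=n/(1-n)$, define
\[
f(n,\psi):=wP+K(w)\psi=\sum_{j\geq1}(P+jM\psi)\,n^j .
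\]
It is strictly increasing in $n$ and in $\psi\geq0$. The ratio $(P+jM\psi)/(P+M\psi)^j$ is constant in $\psi$ for $j=1$, and strictly decreasing for $j\geq2$. Hence $\gamma^j(P+jM\psi_1)\leq P+jM\psi_0$, strictly for $j\geq2$, and so
\begin{equation}\label{eq:series}
f(\gamma n,\psi_1)<f(n,\psi_0).
\end{equation}

\smallskip\noindent\textbf{Lower bound.} Let $(x_1,n_1)$ and $(x_2,n_2)$ be the outcomes before and after an admissible pairwise subsidy $\sigma$. We may assume $n_2<n_1$. Then $N_\sigma(x_2)<N(x_1)\leq N_\sigma(x_1)$, so $x_1<x_2\leq1$. Proposition \ref{prop:eq}(b), applied to both policies, gives
\[
f(n_1,\Psi(x_1))=s\leq s+u_s\leq f(n_2,\Psi(x_2)).
\]
It follows that $\Psi(x_1)<\Psi(x_2)$. Since $\Psi$ is convex and $x_1<x_2$, this implies $\Psi(x_2)\leq\psi_1$. Therefore $f(n_1,\psi_0)\leq f(n_2,\psi_1)$, and \eqref{eq:series} yields $n_2>\gamma n_1$.

\smallskip\noindent\textbf{Sharpness.} For small $n_1>0$, let $s:=f(n_1,\psi_0)$, and define $n_2<n_1$ by $f(n_2,\psi_1)=s$. With $w_j:=n_j/(1-n_j)$, let $r_1:=\hat r(x^\circ,w_1)$ and $r_2:=\hat r(1,w_2)=w_2T>0$. By Proposition \ref{prop:eq}(c), the policies $(s,r_1)$ and $(s,r_2)$ are feasible, with outcomes $(x^\circ,n_1)$ and $(1,n_2)$.

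We claim that $r_1<r_2$. For feasible $r>0$, the quantity $E(1)=(1-p)(Ts-Pr)/(r(r+T))$ is decreasing in $r$, and it equals $M$ at $r_2$. If $r_1\geq r_2$, the policy $(s,r_1)$ would have $G(1)>0$ and $E(1)\leq M$. This contradicts Lemma \ref{lem:foc}(iii), because $x^\circ<1$. So the second policy is obtained from the first by a mutual subsidy. The leading terms of the series show that $n_2/n_1\to\gamma$ as $n_1\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sens}]
Differentiating \eqref{eq:hat} gives
\[
d\hat s=(P+K'\Psi)\,dw+K\Psi'\,dx,\qquad d\hat r=(T-K'\Omega)\,dw-K\Omega'\,dx,
\]
where $K'=M(1+2w)>1$. From $P\Omega+T\Psi=H^2/z$ we get $P\Omega'+T\Psi'=H(H-2H_0)/z^2$. From $\Omega/\Psi=(1-x)/x$ we get $\Psi\Omega'-\Omega\Psi'=-H^2/z^2$. Therefore
\begin{equation}\label{eq:dw}
\Omega'\,d\hat s+\Psi'\,d\hat r=-\frac{\Gamma}{z^2}\,dw,\qquad \Gamma:=H\big[(K'-1)H+2H_0\big]>0,
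\end{equation}
and the map $(w,x)\mapsto(\hat s,\hat r)$ has Jacobian determinant $K\Gamma/z^2>0$. By the inverse function theorem and Proposition \ref{prop:eq}(b),(c), the interior policies form an open set, and $(w^*,x^*)$ is a smooth local inverse of this map. Now \eqref{eq:derivs} and \eqref{eq:dw} give \eqref{eq:sens} with $\kappa=(1-R^*)^2/\Gamma$.

(a) The difference $\partial R^*/\partial r-\partial R^*/\partial s$ has the sign of $(2p-1)H_0-2\Delta z^2$, where $z=x^*-p$. This expression is monotone in $z$, and every $z\in(0,1-p)$ occurs. Its values at the two endpoints are $(2p-1)H_0$ and $(1-p)T(\Lambda-2)$. Both are nonnegative if and only if $\alpha\geq\theta$ and $\Lambda\geq2$.

(b) By \eqref{eq:sens}, $x^*\,\partial R^*/\partial s-(1-x^*)\,\partial R^*/\partial r=\kappa(x^*-p)H(x^*)>0$.
\end{proof}

\subsection{Analysis of least costs}\label{app:cost}

Fix the target $n\in(R^*,1)$ and $w=n/(1-n)$. By Proposition \ref{prop:eq}(b), $wT>w^*T\geq r$. We write the cost \eqref{eq:cost} as $c(x,n)=xB(x)$, where
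\[
B:=nH-(1-n)G=m\cdot(n-N)
\]
is affine in $x$.

\begin{lemma}\label{lem:cost}
Suppose $x_0\in(p,1)$ and $N(x_0)<n$. Then $c(\cdot,n)$ is positive and strictly log-concave on $[x_0,1]$. If $P\leq2T$, it is also strictly increasing there.
\end{lemma}

\begin{proof}
Since $N$ is decreasing, $B>0$ on $[x_0,1]$. So $\log c=\log x+\log B$ is strictly concave. It is then strictly increasing provided that its derivative at $x=1$ is positive. We have
\[
\frac{\partial c}{\partial x}(1,n)=2B(1)-B(0)=(1-n)\Big[2T\Big(w-\frac rT\Big)-P\Big(w-\frac sP\Big)\Big].
\]
This is positive when $P\leq2T$, because $w-r/T>0$ and $s/P>r/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
The function $\hat r(\cdot,w)$ increases strictly from $-\infty$ to $wT>r$ on $(p,1]$, so $x_s$ exists and is unique. For $x\geq x_s$ we have $\hat r(x,w)\geq r>-T$. By Proposition \ref{prop:eq}(c), the policy $(\hat s(x,w),\hat r(x,w))$ is then feasible and has outcome $(x,n)$.

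We claim that $\hat s(x_s,w)>s$. Otherwise, $(s,r)$ would be obtained from $(\hat s(x_s,w),r)$ by a unilateral subsidy, and Theorem \ref{thm:safe}(a) would give $R^*\geq n$. Thus the compact set
\[
X:=\{x\in[x_s,1]:\hat s(x,w)\geq s\}
\]
has least element $x_s$ and a greatest element $x_r>x_s$.

(a) For each $x\in X$, the pairwise subsidy $(\hat s(x,w)-s,\ \hat r(x,w)-r)$ has outcome $(x,n)$. Conversely, suppose an admissible pairwise subsidy has outcome $(x,n)$. Proposition \ref{prop:eq}(b) gives $r+u_r=\hat r(x,w)$ and $s+u_s\leq\hat s(x,w)$, with equality if $x<1$. So $x\in X$, and $x$ determines the subsidy when $x<1$. It follows that $\Cp(n)=\min_{x\in X}c(x,n)$.

The subsidy for $x=x_s$ is unilateral and has $\sigma(x_s)>0$, so $N(x_s)<n$. By Lemma \ref{lem:cost}, only $x_s$ and $x_r$ can be minimizers. If $x_r<1$, then $\hat s(x_r,w)=s$ by maximality, so the subsidy for $x_r$ has $u_s=0$. If $x_r=1$, then $u_s$ is never paid at that outcome.

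(b) By Lemma \ref{lem:cost}, $x_s$ is the only minimizer.

(c) As $n\to1$, we have $\Omega(x_s)=(wT-r)/K(w)\to0$, so $x_s\to1$. Also $\hat s(1,w)\to\infty$, so $x_r=1$ for $n$ near $1$. The function $\partial c/\partial x$ is continuous and equals $2T-P<0$ at $(x,n)=(1,1)$. Hence $c(1,n)<c(x_s,n)$ for all $n$ near $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By definition, $(x_n-p)^Mn=\Pi(x^*)$ and $p<x_n<x^*$.

\smallskip\noindent\textbf{(a)} Suppose $\sigma$ reaches $n$ with outcome $(x,n)$. The outcome is unique, so $x$ maximizes $\Pi_\sigma$ by Lemma \ref{lem:foc}(i). Hence
\[
(x-p)^Mn\geq\Pi_\sigma(x^*)\geq\Pi(x^*),
\]
which says that $x\geq x_n$.

Now fix $\xi\in(x_n,1]$. Since $n(\xi-p)^M>\Pi(x^*)$, we can choose $\eta\in(0,\min\{n,1-n\})$ with $n(\xi-p)^{M+\eta}>\Pi(x^*)$. Define
\[
Q(x):=\begin{cases}n+\eta(\xi-x),&0\leq x\leq\xi\\[1mm] n\Big(\dfrac{\xi-p}{x-p}\Big)^{M+\eta},&\xi\leq x\leq1\end{cases}
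\qquad\text{and}\qquad \sigma:=\max\Big\{0,\ \frac{HQ}{1-Q}-G\Big\}.
\]
The function $Q$ is continuous and strictly decreasing, with values in $(0,1)$. It is real analytic on each of the two closed intervals, so $\sigma$ is piecewise $C^1$. Moreover, $N_\sigma=\max\{N,Q\}$, so $\sigma$ is admissible. We rule out every outcome with $x\neq\xi$.

\underline{Case 1}: $x>\xi$. On $[\xi,1]$, using $z<1$, we have $z^MQ\geq n(\xi-p)^{M+\eta}>\Pi(x^*)\geq z^MN$. Hence $N_\sigma=Q$ on $[\xi,1]$, and $E_\sigma^-(x)=M+\eta$. By Lemma \ref{lem:foc}(ii), $x$ does not give an outcome.

\underline{Case 2}: $p<x<\xi$. The right derivative of $N_\sigma$ at $x$ is the derivative of one of the functions $N$, $Q$ that attains the maximum at $x$. If that function is $Q$, then $E_\sigma^+(x)\leq\eta/n<1\leq M$. If it is $N$, then $N(x)\geq Q(x)>R^*$, so $x<x^*$ and $E_\sigma^+(x)=E(x)<M$. Again, $x$ does not give an outcome.

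An outcome exists, and $N_\sigma(\xi)=Q(\xi)=n$. Therefore $(\xi,n)$ is the unique outcome.

\smallskip\noindent\textbf{(b)} By (a) and continuity, $\Ca(n)$ is the minimum of $c(\cdot,n)$ on $[x_n,1]$. Since $x^*$ is the only maximizer of $\Pi$, we have $\Pi(x_n)<\Pi(x^*)=(x_n-p)^Mn$. Thus $N(x_n)<n$, and Lemma \ref{lem:cost} gives both claims.

\smallskip\noindent\textbf{(c)} Let $n=R^*+\delta$. As $\delta\downarrow0$, we have $c(1,n)\to m(1)(R^*-N(1))>0$, because $x^*<1$. On the other hand,
\[
c(x_n,n)=\frac{x_n\,m(x_n)}{(x_n-p)^M}\big[\Pi(x^*)-\Pi(x_n)\big].
\]
By the proof of Lemma \ref{lem:foc}(iii), an interior policy has $r<s$ and $E'(x^*)>0$. Since $\Pi'=\Pi\cdot(M-E)/z$, it follows that $\Pi'(x^*)=0$ and $\Pi''(x^*)<0$. By \eqref{eq:xn}, $x^*-x_n=\Theta(\delta)$. Hence $\Ca(n)=c(x_n,n)=\Theta(\delta^2)$ for small $\delta$.

For pairwise subsidies, Proposition \ref{prop:eq}(b) and continuity show that $x_s\to x^*$ and $u_s=\hat s(x_s,w)-s\to0$ as $\delta\downarrow0$. Since $\delta=R^*(s+u_s,r)-R^*(s,r)$ and $\partial R^*/\partial s>0$, we get $u_s=\Theta(\delta)$. Therefore
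\[
c(x_s,n)=(1-n)\,x_s(1-x_s)\,u_s=\Theta(\delta).
\]
Finally, $n-N(x_r)\geq n-N(x_s)$, and $x\,m(x)$ lies between two positive constants on $[p,1]$. So $c(x_r,n)$ is at least a fixed positive multiple of $c(x_s,n)$. Theorem \ref{thm:pair}(a) then gives $\Cp(n)=\Theta(\delta)$.
\end{proof}

\end{document}
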